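\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{hyperref}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}

\title{Interpolation and approximation by deep neural networks\\ of minimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for a continuous non-affine activation function, either networks of width two interpolate every finite data set, or no bounded width does. The first alternative holds exactly when a single neuron can be made injective on any finite subset of the line. This is the case for every activation without intervals of constancy, however irregular, and it is not the case for the Cantor function. For $C^1$ activations, $d-2$ hidden layers of width two suffice for $d$ data points, which is the optimal order.

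When the width is unrestricted, we characterize the interpolating activations among all real functions, measurable or not.

Finally, we show that width $p+1$ gives density in $C(\RR^p)$ if a continuous activation has a nonzero second derivative at one point, whereas continuity and non-affinity alone give no bound on the width.
\end{abstract}

\section{Introduction}

Constantinescu and Popescu \cite{CP} proved that deep feedforward networks interpolate any $d$ data points whenever the activation function is locally integrable and not almost everywhere affine. Their networks have $d$ neurons in each hidden layer. We ask how much of this width is needed, and we determine all continuous activations for which it can be bounded independently of $d$. For each of them, two neurons per layer are enough.

\subsection{Interpolation of narrow neural networks}

For continuous non-polynomial activations, one hidden layer of width $d$ suffices \cite{Pinkus}. The closest result in bounded width is due to Hern\'andez and Zuazua \cite{HZ}. They interpolate $d$ points with $m$ distinct real labels by a ReLU network of width two and depth $2d+4m$, and they note that the method extends to certain activations which vanish on an interval. Approximate memorization in bounded width appears in \cite{Park}. The width-two encoder of \cite{Shin} approximates prescribed values for ``squashable'' activations, a class which contains the non-affine analytic functions and whose definition requires a point of continuous differentiability with nonzero derivative. Interpolation by residual networks in continuous time is studied in \cite{Cheng}; there the identity map is supplied by the architecture. The papers \cite{MT,Madden} minimize the total number of neurons, for generic data and with widths that grow with $d$.

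Our main result, Theorem \ref{t:main}, assumes no differentiability. For a continuous non-affine $\sigma$, it states that the following are equivalent: some fixed width interpolates every data set; width two does; every finite subset of $\RR$ is mapped injectively by some neuron $t\mapsto\sigma(at+b)$. Thus width two suffices for the usual activations, and also for every continuous nowhere differentiable function and every strictly increasing singular function. Width one fails for every monotone activation. On the other side of the dichotomy, the Cantor function requires width $d/10$, so the linear width in \cite{CP} has the right order in the worst case.

We also control the depth. It is $d-2$ for every non-affine $C^1$ activation, and at most $2d-4$ for ReLU and its piecewise affine relatives (Theorem \ref{t:depth}). For unrestricted width we remove the integrability hypothesis of \cite{CP}: an arbitrary function $\sigma$ interpolates all data sets if and only if $\sigma-\sigma(0)$ is not additive (Theorem \ref{t:any}).

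\subsection{Universal approximation in bounded width}

It is also proved in \cite{CP} that deep networks of unrestricted width are dense in $C(\RR^p)$ for every continuous non-affine activation. Gripenberg \cite{Grip} obtained density in bounded width when $\sigma$ is $C^2$ near a point where $\sigma''\ne0$. For $q$ outputs, Kidger and Lyons \cite{KL} obtained width $p+q+1$ for non-polynomial activations and $p+q+2$ for polynomial ones, assuming a continuous nonzero derivative at one point; see \cite{Hwang} for better bounds when $q$ is large. Width $p+q$ is known for ReLU \cite{HS}, and hence for activations whose rescalings converge to it.

We prove that width $p+q$ suffices for every continuous activation with a nonzero second derivative at one point. For monotone activations and $q=1$ this is optimal. The case $\sigma(t)=t^2$, $p=q=1$, answers a question in \cite[Section 4.2]{KL}. We also show that the differentiability hypothesis of \cite{KL}, which \cite{CP} removed for unrestricted width, cannot simply be removed for any bounded width.

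\section{Interpolation of deep narrow networks}

A network with activation function $\sigma:\RR\to\RR$ is a map
\[
f=A_l\circ\sigma\circ A_{l-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_i:\RR^{n_i}\to\RR^{n_{i+1}}$ are affine and $\sigma$ acts on each coordinate. There are no skip connections. The \emph{depth} is the number $l$ of hidden layers, and affine maps count as networks of depth zero. We say that $f$ has \emph{width} $w$ if $n_1,\dots,n_l\le w$. A composition of networks of width $w$ has width $w$, and the depths add. When networks of equal depth are run in parallel, the widths add. A \emph{neuron} is a function $t\mapsto\sigma(at+b)$ on $\RR$.

A \emph{data set} consists of distinct points $x_1,\dots,x_d\in\RR^p$ and labels $y_1,\dots,y_d\in\RR$. The network $f$ \emph{interpolates} it if $f(x_i)=y_i$ for all $i$. Some linear functional takes distinct values $t_i$ at the $x_i$, and it can be absorbed into $A_0$. Conversely, one-dimensional data can be placed on a line in $\RR^p$. We may therefore take $p=1$ in all proofs of this section. For $d\le2$ an affine map interpolates.

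\subsection{Arbitrary activation functions}

Write $\Delta_h\phi(u)=\phi(u+h)-\phi(u)$. The following elimination argument is classical in the theory of ridge functions; see \cite{Ridge}.

\begin{lem}\label{l:diff}
Let $t_1,\dots,t_d$ be distinct, $d\ge2$, and let $c_1,\dots,c_d\in\RR$ with $c_d\neq0$. Let $\phi$ be a function on an open interval. Suppose that, for all $(a,b)$ in an open set $U\subset\RR^2$, the points $at_i+b$ lie in that interval and
\begin{equation}\label{e:rel}
\sum_{i=1}^d c_i\phi(at_i+b)=0.
\end{equation}
\begin{enumerate}
\item If $U=\RR^2$, then $\Delta_{h_1}\cdots\Delta_{h_{d-1}}\phi\equiv0$ for all $h_1,\dots,h_{d-1}$.
\item If $\phi$ is continuous, then it is a polynomial of degree at most $d-2$ near each point $at_d+b$ with $(a,b)\in U$.
\end{enumerate}
In particular, if $\phi$ is continuous and not a polynomial on an open interval $J$, then the vectors $(\phi(at_i+b))_{i\le d}$, with $a>0$ and all $at_i+b\in J$, span $\RR^d$.
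\end{lem}

\begin{proof}
Translating $(a,b)$ by $\frac{h_j}{t_d-t_j}(1,-t_j)$ leaves $at_j+b$ unchanged and increases $at_d+b$ by $h_j$. Take the corresponding differences of \eqref{e:rel} for $j=1,\dots,d-1$. All terms but the last disappear, and we get $\Delta_{h_1}\cdots\Delta_{h_{d-1}}\phi(at_d+b)=0$. This proves the first statement.

For general $U$, the same identity holds near $at_d+b$ for all small $h_j$. It passes to mollifications of $\phi$, whose derivatives of order $d-1$ therefore vanish on a fixed neighborhood of that point. Letting the mollifications converge to $\phi$ gives the second statement.

If the vectors in the last statement do not span, we obtain \eqref{e:rel} after relabeling the points. The values $at_d+b$ cover $J$, so $\phi$ is locally, and hence globally, a polynomial on $J$.
\end{proof}

\begin{thm}\label{t:any}
Let $\sigma:\RR\to\RR$ be any function. Every data set is interpolated by some network if and only if $\sigma-\sigma(0)$ is not additive. In that case, width $d-1$ and depth at most $\lceil\log_2(d-1)\rceil$ suffice for $d\ge3$ points.
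\end{thm}

\begin{proof}
If $\sigma-\sigma(0)$ is additive, so is $f-f(0)$ for every network $f$. Then $f(0)+f(2)=2f(1)$, and some data sets cannot be interpolated.

Suppose that it is not additive. It is enough to find a network $\phi$ of width one and of the stated depth which has a nonzero difference of order $d-1$. Indeed, by Lemma \ref{l:diff} the vectors $(\phi(at_i+b))_i$ then span $\RR^d$. Some $d-1$ of them form a basis together with $\one=(1,\dots,1)$, and we run the corresponding networks in parallel.

If $\phi=\sigma$ does not work, all differences of $\sigma$ of order $d-1$ vanish. The theorem of Fr\'echet, Mazur and Orlicz \cite[Section 15.9]{Kuczma} states that such a function has the form
\[
\sigma(u)=\sigma(0)+\sum_{k=1}^m B_k(u,\dots,u),
\]
where $B_k:\RR^k\to\RR$ is symmetric and additive in each variable. Since $\sigma-\sigma(0)$ is not additive, we may assume that $m\ge2$ and $B_m(u_0,\dots,u_0)\ne0$ for some $u_0$.

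We raise the degree by composition, as \cite{CP} does for ordinary polynomials. Let $\phi_0(t)=t$. Suppose that the restriction of $\phi_j$ to $\mathbb Z$ is a real polynomial of degree $m^j$ with leading coefficient $\gamma$, and put $\phi_{j+1}=\sigma(u_0\phi_j/\gamma)$. Integer factors can be taken out of each argument of $B_k$. Hence $\phi_{j+1}$ restricts to a polynomial on $\mathbb Z$ of degree $m^{j+1}$, with leading coefficient $B_m(u_0,\dots,u_0)$. For $l=\lceil\log_2(d-1)\rceil$ we have $m^l\ge d-1$, so $\Delta_1^{d-1}\phi_l\not\equiv0$.
\end{proof}

Measurable additive functions are linear, so for measurable $\sigma$ the condition says that $\sigma$ is not affine. Neither bound can be lowered in this generality. For $\sigma(t)=t^2$, a network of depth $l$ has degree at most $2^l$, while the labels $(0,\dots,0,1)$ require degree $d-1$. For the Heaviside function, the label vectors attained in width $w\ge1$ lie in finitely many subspaces of dimension at most $w+1$.

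\subsection{Continuous activation functions and networks of width two}

\begin{ass}\label{A:sep}
For every finite set $T\subset\RR$, some neuron $t\mapsto\sigma(at+b)$ is injective on $T$.
\end{ass}

The assumption holds if $\sigma$ has a finite nonzero derivative at a point $b$: take $a\neq0$ small. It also holds if $\sigma$ is continuous and some open interval $J$ contains no interval on which $\sigma$ is constant. To see this, note that $(a,b)\mapsto(at+b,at'+b)$ is a linear isomorphism when $t\ne t'$. Thus, inside the nonempty open set $\{(a,b):aT+b\subset J\}$, each of the finitely many equations $\sigma(at+b)=\sigma(at'+b)$ defines a closed set with empty interior.

We can now state the main result.

\begin{thm}\label{t:main}
Let $\sigma$ be continuous and not affine, and let $p\ge1$. The following are equivalent.
\begin{enumerate}
\item There is a $w$ such that every data set in $\RR^p$ is interpolated by a network of width $w$.
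\item Every data set in $\RR^p$ is interpolated by a network of width two.
\item $\sigma$ satisfies Assumption \ref{A:sep}.
\end{enumerate}
When they hold, the network in (2) can be taken of depth at most $3^{d-1}$.
\end{thm}

Two cannot be replaced by one: if $\sigma$ is monotone, so is every network of width one on $\RR$. Since (2) implies (1), we have to prove that (1) implies (3) and that (3) implies (2).

\subsubsection{The obstruction to bounded width}

We use Gallai's theorem in its finite form \cite{GRS}. For every finite $F\subset\RR^2$ and every $r$, there is a finite $\Omega\subset\RR^2$ such that each coloring of $\Omega$ with $r$ colors has a monochromatic subset $z+\lambda F$ with $\lambda>0$. We apply it in the manner of the canonical Ramsey theorems; compare \cite{PR}.

\begin{prop}\label{p:obstruction}
If Assumption \ref{A:sep} fails, then for every $w$ there is a finite set $T_w\subset\RR$ on which no map $(\nu_1,\dots,\nu_w)$ formed from $w$ neurons is injective.
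\end{prop}

\begin{proof}
Let $S$ be a finite set on which no neuron is injective.

\emph{Claim.} For every finite $T\subset\RR$ there is a finite $T^*\subset\RR$ such that every neuron is constant on some subset of $T^*$ of the form $u+\lambda T$, with $\lambda>0$.

Let $F$ consist of the solutions $(a,b)$ of the systems
\[
as+b=t,\qquad as'+b=0\qquad(s,s'\in S,\ s\ne s',\ t\in T).
\]
Take $\Omega$ from Gallai's theorem with $r=|S|^2$, and put $T^*=\{as+b:(a,b)\in\Omega,\ s\in S\}$. Fix a neuron $\nu$. Since $s\mapsto\nu(as+b)$ is again a neuron, we can color each $(a,b)\in\Omega$ by an ordered pair of distinct points $s,s'\in S$ with $\nu(as+b)=\nu(as'+b)$. Let $(a_0,b_0)+\lambda F$ be monochromatic, with color $(s,s')$. The points of $F$ associated with this pair give
\[
\nu(a_0s+b_0+\lambda t)=\nu(a_0s'+b_0)\qquad\text{for all }t\in T,
\]
which proves the claim.

Set $T_0=\{0,1\}$ and $T_w=T_{w-1}^*$. The neuron $\nu_w$ is constant on some $u+\lambda T_{w-1}\subset T_w$. By induction, there are two distinct points of $T_{w-1}$ which none of the neurons $t\mapsto\nu_j(u+\lambda t)$, $j<w$, distinguishes. None of the $w$ neurons distinguishes their images in $T_w$.
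\end{proof}

Give the points of $T_w\cup\{0,1,2\}$ the labels $e^t$. No affine map interpolates them. Neither does a network of width $w$ and positive depth, since its first hidden layer identifies two points with different labels. Hence (1) implies (3).

\subsubsection{Reduction to the isolation of one point}

The usual constructions of narrow networks store values in neurons which approximate the identity, and they obtain such neurons from a nonzero derivative. We instead let all the points move, and we control one of them at a time.

\begin{defn}
A network $(g,h):\RR\to\RR^2$ \emph{isolates} the point $t$ of a finite set $T$ if $g$ is injective on $T\setminus\{t\}$, $h$ vanishes on $T\setminus\{t\}$, and $h(t)=1$. The \emph{endpoints} of $T$ are its minimum and its maximum.
\end{defn}

\begin{lem}\label{l:reduce}
Let $\sigma$ be continuous. Suppose that each endpoint of each set of $k\ge3$ real numbers is isolated by a network of width two and depth at most $D_k$. Then every data set of $d$ points is interpolated in width two and depth at most $2\sum_{k=3}^dD_k$.
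\end{lem}

\begin{proof}
If $(g,h)$ isolates $t$, then for every $u\in\RR$ the network
\[
g_u=g+(u-g(t))h
\]
agrees with $g$ on $T\setminus\{t\}$ and sends $t$ to $u$. It has the same width and depth as $(g,h)$.

We use induction on $d$, the case $d\le2$ being trivial. Mark two distinct points of $T=\{t_1,\dots,t_d\}$ which carry a smallest and a largest label. We first arrange that some endpoint is unmarked. If both are marked, isolate one of them, say $t$. Choose $u\notin g(T\setminus\{t\})$ strictly between the endpoints of $g(T\setminus\{t\})$, and transport the data by $g_u$. The points remain distinct and one marked point is no longer an endpoint. This costs at most $D_d$ layers.

Now let $(g,h)$ isolate an unmarked endpoint $t_j$. By induction there is a network $f$ of width two with $f(g(t_i))=y_i$ for $i\ne j$. It is continuous and attains the smallest and the largest label, so $f(u)=y_j$ for some $u$. Then $f\circ g_u$ interpolates all the data.
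\end{proof}

\subsubsection{Activation functions with an affine piece or a fold}

\begin{lem}\label{l:affine}
Let $\sigma$ be continuous, not affine, and satisfy Assumption \ref{A:sep}. If $\sigma$ is affine, possibly constant, on a nondegenerate interval, then Lemma \ref{l:reduce} applies with $D_k=1$.
\end{lem}

\begin{proof}
Let $J$ be a maximal nondegenerate interval on which $\sigma$ equals an affine function $\alpha$. It is closed and different from $\RR$. Replacing $\sigma(u)$ by $\sigma(-u)$ does not change the class of networks, so we may assume that $J$ has a finite right endpoint $\beta$. There are points $u>\beta$, arbitrarily close to $\beta$, with $\sigma(u)\ne\alpha(u)$.

After reflecting $T$, the point to be isolated is $t=\max T$. Let $t'$ be the next largest point, and let $A$ be the affine function with $A(t')=\beta$ and $A(t)=u$. If $u$ is close enough to $\beta$, then $A(T\setminus\{t\})\subset J$. Hence $\sigma\circ A-\alpha\circ A$ vanishes on $T\setminus\{t\}$ and not at $t$.

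If $\alpha$ is constant, let $g$ be any neuron which is injective on $T$. Otherwise let $g=\sigma\circ A'$, where $A'$ is a nonconstant affine function with $A'(T)\subset J$. In both cases $g$ is injective on $T$, and $\alpha\circ A=cg+c'$ on $T$ for some constants $c,c'$. Take $h=(\sigma\circ A-cg-c')/(\sigma(u)-\alpha(u))$.
\end{proof}

\begin{lem}\label{l:fold}
Let $\sigma$ be continuous, not injective, and not constant on any nondegenerate interval. Then Lemma \ref{l:reduce} applies with $D_k=k-2$.
\end{lem}

\begin{proof}
Choose $u<v$ with $\sigma(u)=\sigma(v)$, and a component of the nonempty open set $\{s\in(u,v):\sigma(s)\ne\sigma(u)\}$. After affine changes of the argument and the value, we may assume that
\[
\sigma(0)=\sigma(1)=0,\qquad \sigma>0\ \text{ on }(0,1).
\]
Normalize $T$ affinely to $\{0<\tau_1<\dots<\tau_m=1\}$, where $0$ is the point to be isolated and $m\ge2$. The function
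\[
\lambda\longmapsto\sigma(\lambda)-\sigma(\lambda\tau_1)
\]
is negative at $1$, and is nonnegative at a point where $\sigma|_{[0,1]}$ is maximal. It therefore vanishes at some $\lambda\in(0,1)$. The neuron $t\mapsto\sigma(\lambda t)$ fixes $0$ and sends the other points to at most $m-1$ values, all positive.

We rescale and repeat until one positive value is left. This gives the required $h$ in width one and depth at most $k-2$. Assumption \ref{A:sep} holds for $\sigma$, and applying it at each layer gives a network $g$ of width one and of the same depth which is injective on $T$.
\end{proof}

\subsubsection{Injective activation functions}

In the remaining case a neuron cannot merge two points without merging all of them, and the two neurons of a layer have to interact. Let $\sigma$ be continuous, injective and not affine. Let $\mathcal G$ be the semigroup generated by the invertible affine maps of $\RR^2$ and by $(x,y)\mapsto(\sigma(x),\sigma(y))$. Its elements $F=(F_1,F_2)$ are networks of width two, and they are continuous, injective and open.

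\begin{lem}\label{l:inj}
Let $X\subset\RR^2$ have $k\ge2$ points, and let $Q\in X$. There is an $F\in\mathcal G$ of depth at most $E_k=(3^{k-2}-1)/2$ such that $F_2(Q)=1$ and $F_2=0$ on $X\setminus\{Q\}$.
\end{lem}

\begin{proof}
For $k=2$ an affine map works. Let $k\ge3$, assume the statement for $k-1$ points, and write $X=R\cup\{P,Q\}$ with $|R|=k-2$. We move the configuration by elements of $\mathcal G$, keeping the names $R$, $P=(x_P,y_P)$ and $Q=(x_Q,y_Q)$. Let $\Lambda$ be the horizontal axis. It is enough to bring $R\cup\{P\}$ into $\Lambda$ with $Q$ outside $\Lambda$, since we can then rescale the second coordinate. For $v\in\RR^2\setminus\Lambda$, the map
\[
S_v(x,y)=(x,0)+yv
\]
is linear and invertible, and it fixes $\Lambda$ pointwise.

\emph{Step 1: reaching three different heights.} By induction applied to $R\cup\{Q\}$, we arrange that $R\subset\Lambda$ and $y_Q=1$. Suppose that also $y_P=1$, so that $e=Q-P$ is a nonzero horizontal vector. Since $R$ is finite and nonempty, there is a $z_0\in R$ with $z_0+e\notin R$. By induction there is a $G\in\mathcal G$ with $G_2=0$ on $R$ and $G_2(z_0+e)=1$. For each $z\notin\Lambda$, a suitable $S_v$ sends $P$ to $z$ and $Q$ to $z+e$. Taking $z$ close to $z_0$ and applying $G\circ S_v$, we obtain $R\subset\Lambda$ and $|y_P|<1/2<y_Q$.

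In all cases we now have $R\subset\Lambda$, $y_Q\ne0$ and $y_P\ne y_Q$. If $y_P=0$ we are done. Otherwise $0,y_P,y_Q$ are distinct, and after a horizontal shear we also have $x_P\ne x_Q$.

\emph{Step 2: varying the ratio of the heights.} The function
\[
r(a,b)=\frac{\sigma(ay_Q+b)-\sigma(b)}{\sigma(ay_P+b)-\sigma(b)},\qquad a>0,\ b\in\RR,
\]
is continuous and never zero. If it were constant, Lemma \ref{l:diff} for the three points $0,y_P,y_Q$ would show that $\sigma$ is affine near every point, hence affine. So its range contains a nonempty open interval $I$, and $0\notin I$. The element
\[
(x,y)\longmapsto\left(\sigma(x),\ \frac{\sigma(ay+b)-\sigma(b)}{\sigma(ay_P+b)-\sigma(b)}\right)
\]
of $\mathcal G$ sends $R$ to a set $R'\subset\Lambda$ which does not depend on $(a,b)$. It sends $P$ to $\alpha+(0,1)$ and $Q$ to $\beta+(0,r(a,b))$, where $\alpha=(\sigma(x_P),0)$ and $\beta=(\sigma(x_Q),0)$ are distinct. Compose it with $S_{z-\alpha}$. We find that for every $r\in I$ and every $z\notin\Lambda$, one layer moves the configuration to
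\begin{equation}\label{e:family}
R',\qquad P=z,\qquad Q=H_r(z):=\beta+r(z-\alpha).
\end{equation}

\emph{Step 3: returning $P$ to the axis.} Choose $z_1\in\Lambda\setminus R'$. By induction there is a $K\in\mathcal G$ with $K_2=0$ on $R'$ and $K_2(z_1)=1$. Put $Z=K_2^{-1}(0)$. Since $K_2$ is an open map, $Z$ has empty interior.

Moreover, $Z\not\subset\Lambda$. Otherwise $K_2$ would have no zero on the connected dense set $(\RR^2\setminus\Lambda)\cup\{z_1\}$, so it would be nonnegative everywhere. It would then attain its minimum on $R'$, which an open map cannot do.

We claim that $H_r(z)\notin Z$ for some $z\in Z\setminus\Lambda$ and some $r\in I$. Suppose not. Each $H_r$ preserves the complement of $\Lambda$, so it maps $Z\setminus\Lambda$ into itself. For a fixed $z\in Z\setminus\Lambda$, the set $Z$ then contains all the points
\[
H_s(H_r(z))=\beta+s(\beta-\alpha)+sr(z-\alpha),\qquad r,s\in I.
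\]
The vectors $\beta-\alpha$ and $z-\alpha$ are linearly independent, and $(s,sr)$ ranges over a nonempty open set. So $Z$ has interior points, a contradiction.

Use these $z$ and $r$ in \eqref{e:family}, and apply $K$. Then $R'$ and $P$ go into $\Lambda$, and $Q$ does not. We used the induction hypothesis at most three times and added one layer, so the depth is at most $3E_{k-1}+1=E_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
It remains to show that (3) implies (2). If $\sigma$ is injective, apply Lemma \ref{l:inj} to $X=T\times\{0\}$ and $Q=(t,0)$. Since $F$ is injective and $F_2$ vanishes on $X\setminus\{Q\}$, the function $F_1$ is injective on that set. Thus $s\mapsto F(s,0)$ isolates $t$. If $\sigma$ is not injective, use Lemma \ref{l:affine} when it has an interval of constancy, and Lemma \ref{l:fold} when it has none. In every case Lemma \ref{l:reduce} applies with $D_k\le E_k$, and $2\sum_{k=3}^dE_k\le3^{d-1}$.
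\end{proof}

\subsection{An activation function which needs linear width}

Proposition \ref{p:obstruction} gives no useful rate of growth for the width. The following example shows that the growth can be as fast as Theorem \ref{t:any} allows, up to a constant.

\begin{prop}\label{p:cantor}
Let $\sigma$ be the Cantor function, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. For every even $d\ge4$ there is a data set of $d$ points such that every interpolating network, of any depth, has at least $d/10$ neurons in its first hidden layer.
\end{prop}

\begin{proof}
Let $C$ be the middle-thirds Cantor set, and let $N=\{ac+b\one:c\in C^6,\ a,b\in\RR\}\subset\RR^6$. For bounded $a$ and $b$, these points are covered by $O(9^k64^k)$ sets of diameter $O(3^{-k})$. Since $9\cdot64<3^6$, the set $N$ has measure zero. We can therefore choose distinct $t_1,\dots,t_{d/2}$ such that no six of them form a point of $N$.

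We claim that, for small $\epsilon>0$, each neuron distinguishes $t_i$ from $t_i+\epsilon$ for at most five indices $i$. Suppose not, and recall that $\sigma$ is constant on every interval disjoint from $C$. Then there are six fixed indices $i$, a sequence $\epsilon_n\to0$, affine functions $A_n$ and points $t_{i,n}\in[t_i,t_i+\epsilon_n]$ such that the $A_n(t_{i,n})$ are six distinct points of $C$. As long as they all lie in $[0,1/3]$, or all in $[2/3,1]$, compose $A_n$ with $u\mapsto3u$ or $u\mapsto3u-2$, respectively. In this way we may assume that their diameter lies in $[1/3,1]$. A subsequence of $A_n$ then converges to a nonconstant affine function which maps the six $t_i$ into $C$. This contradicts the choice of the $t_i$.

Give the $d$ points $t_i$, $t_i+\epsilon$ the labels $e^t$. An interpolating network has positive depth, and its first hidden layer must distinguish the two points of each of the $d/2$ pairs.
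\end{proof}

\subsection{The number of hidden layers}

For regular activations the depth in Theorem \ref{t:main} can be made linear. We show that the Jacobian of a network of width one can gain a unit of rank with every layer. The last step, subtracting two nearby networks, is the doubling argument of \cite{MT}.

\begin{prop}\label{p:rank}
Suppose that $\sigma$ is $C^1$ with $\sigma'\ne0$ on an open interval $J$, and that $1/\sigma'$ and $\sigma/\sigma'$ are not both polynomials on $J$. Then every data set of $d\ge3$ points is interpolated by a network of width two and depth $d-2$.
\end{prop}

\begin{proof}
For $l=0,\dots,d-2$ we construct a family $\phi_\theta$ of networks of width one and depth $l$, and a parameter $\theta_0$, with the following properties. The map $\Phi(\theta)=(\phi_\theta(t_i))_{i\le d}$ is $C^1$ near $\theta_0$, the vector $u=\Phi(\theta_0)$ has distinct coordinates, and the range $W$ of $D\Phi(\theta_0)$ has dimension at least $l+2$. For $l=0$, take the affine functions, with $\phi_{\theta_0}(t)=t$.

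Given the family at depth $l<d-2$, fix $a>0$ and $b$ with all $v_i=au_i+b$ in $J$. Consider the family $c\,\sigma(a\phi_\theta+b)+c'$ at $(\theta,c,c')=(\theta_0,1,0)$. Its values $\sigma(v_i)$ are distinct. With $B=\operatorname{diag}(\sigma'(v_i))$, the range of its differential is
\[
BW+\operatorname{span}\{\one,(\sigma(v_i))_i\}
=B\left(W+\operatorname{span}\left\{\Big(\frac1{\sigma'(v_i)}\Big)_i,\Big(\frac{\sigma(v_i)}{\sigma'(v_i)}\Big)_i\right\}\right).
\]
If $W=\RR^d$, this range is again $\RR^d$. Otherwise the last statement of Lemma \ref{l:diff} lets us choose $a,b$ so that one of the two vectors on the right is outside $W$, and the dimension increases.

At $l=d-2$ the map $\Phi$ is a submersion at $\theta_0$. Given the label vector $y$, there are therefore $\epsilon>0$ and $\theta$ with $\Phi(\theta)=\Phi(\theta_0)+\epsilon y$. The network $(\phi_\theta-\phi_{\theta_0})/\epsilon$ interpolates the data.
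\end{proof}

\begin{thm}\label{t:depth}
Let $\sigma$ be continuous and not affine. Every data set of $d\ge3$ points is interpolated
\begin{enumerate}
\item in width two and depth $d-2$, if $\sigma\in C^1(\RR)$;
\item in width two and depth at most $2d-4$, if $\sigma$ satisfies Assumption \ref{A:sep} and is affine on a nondegenerate interval;
\item in width three and depth at most $2d-4$, if $\sigma$ satisfies Assumption \ref{A:sep}.
\end{enumerate}
Conversely, if $\sigma$ is locally Lipschitz and the points are collinear, then almost every label vector requires depth at least $(d-1)/6$ in width two.
\end{thm}

\begin{proof}
For (1), let $J$ be a component of $\{\sigma'\ne0\}$. We check that Proposition \ref{p:rank} applies. Suppose that $1/\sigma'=P$ and $\sigma/\sigma'=Q$ are polynomials on $J$. At a finite endpoint of $J$ we would have $\sigma'\to0$, contradicting $P\sigma'=1$. So $J=\RR$. The polynomial $P$ is nonconstant and has no real zero, hence $\deg P\ge2$ and $\sigma'$ is integrable. Thus $\sigma=Q/P$ is a bounded, strictly monotone rational function. This is impossible, because a bounded rational function has the same limit at $+\infty$ and $-\infty$.

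Statement (2) follows from Lemmas \ref{l:reduce} and \ref{l:affine}.

For (3), suppose first that $\sigma$ is a polynomial on some interval. If its degree is at most one, use (2). Otherwise use Proposition \ref{p:rank} on a subinterval where $\sigma'\ne0$. We may thus assume that $\sigma$ is a polynomial on no interval.

Let $S\subset\RR$ be finite, let $s_0,s_1\in S$ be distinct, and fix a neuron $\nu$ which is injective on $S$. For a second neuron $\mu(t)=\sigma(at+b)$, put
\[
g=\mu-\mu(s_0)-\frac{\mu(s_1)-\mu(s_0)}{\nu(s_1)-\nu(s_0)}\,(\nu-\nu(s_0)).
\]
Then $g(s_0)=g(s_1)=0$. For any other pair $\{s,s'\}\subset S$, the equation $g(s)=g(s')$ is a nontrivial linear relation between the values of $\mu$ on $S$. By Lemma \ref{l:diff}, it holds on a closed set of $(a,b)$ with empty interior. So we can choose $\mu$ such that $g$ identifies only the pair $\{s_0,s_1\}$.

Start from $\xi_1(t)=t-t_1$ and compose such maps. For $k\le d-1$ we obtain functions $\xi_k$ which vanish at $t_1,\dots,t_k$ and take distinct nonzero values at the remaining points. Next, choose a nondegenerate compact interval containing all the labels, and a network $\rho$ of width and depth one which fixes both its endpoints. Every iterate $\rho^j$ attains every label. Define
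\[
\eta_1=c_0+c_1\xi_1,\qquad \eta_k=\rho\circ\eta_{k-1}+c_k\xi_k\quad(2\le k\le d-1).
\]
We choose the constants successively so that $\rho^{d-1-k}(\eta_k(t_i))=y_i$ for $i\le k+1$. For $k=1$ this prescribes an affine function at two points. For $k\ge2$, the conditions with $i\le k$ are inherited because $\xi_k(t_i)=0$, and the last one can be met by the choice of $c_k$ because $\xi_k(t_{k+1})\ne0$. Passing from $(\xi_{k-1},\eta_{k-1})$ to $(\xi_k,\eta_k)$ takes one layer of three neurons, and $\eta_{d-1}$ interpolates the data.

The converse is the usual parameter count; compare \cite{Madden}. On a line, networks of width two and depth $l\ge1$ have $6l+1$ parameters, and affine maps have two. The values at the data depend on the parameters in a locally Lipschitz way, so they form a null set in $\RR^d$ when there are fewer than $d$ parameters.
\end{proof}

\section{Density of deep narrow networks}

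Throughout this section, convergence is uniform on compact sets. Composition of continuous maps is continuous in this topology, so the limits of networks of width $w$ are closed under composition. We begin by showing that the density theorem of \cite{CP} has no analogue in bounded width.

\begin{prop}\label{p:nodensity}
Let $\sigma$ be a continuous function which does not satisfy Assumption \ref{A:sep}, for instance the Cantor function. Then there is no $w$ for which the networks of width $w$ are dense in $C([0,1]^p)$.
\end{prop}

\begin{proof}
The Cantor function fails the assumption by Theorem \ref{t:main} and Proposition \ref{p:cantor}. Rescale the set $T_w$ of Proposition \ref{p:obstruction} into $[0,1]$, which preserves its property, and place it on the first coordinate axis. A network of width $w$ and positive depth takes the same value at two of these points. Its distance from $e^{x_1}$ is therefore at least half the smallest gap between the numbers $e^t$, $t\in T_w$. The networks of depth zero form a closed subspace which does not contain $e^{x_1}$.
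\end{proof}

In the other direction, a second derivative at one point is enough for the width known for ReLU. Approximating flows by narrow networks is an established idea; see \cite{Cai}. Here we need only the flows of quadratic vector fields.

\begin{thm}\label{t:density}
Let $\sigma$ be continuous, and twice differentiable at a point $u$ with $\sigma''(u)\ne0$. Then the networks of width $p+q$ are dense in $C(\RR^p,\RR^q)$.
\end{thm}

\begin{proof}
If $\sigma'(u)=0$, then $2(\sigma(u+ht)-\sigma(u))/(h^2\sigma''(u))\to t^2$ as $h\to0$. It is then enough to treat the activation $t^2$, for which we can take $u=1$. So assume that $\sigma'(u)\ne0$. For $\eta\ne0$ and $h=2\eta\sigma'(u)/\sigma''(u)$, Taylor's formula gives
\[
\rho_\eta(t):=\frac{\sigma(u+ht)-\sigma(u)}{h\sigma'(u)}=t+\eta t^2+o(\eta)\qquad(\eta\to0).
\]

Put $w=p+q$. Call a continuous vector field $V$ on $\RR^w$ \emph{admissible} if there are networks $\Phi_\epsilon$ of width $w$ with $\Phi_\epsilon(z)=z+\epsilon V(z)+o(\epsilon)$, locally uniformly as $\epsilon\downarrow0$. Composing two such families shows that a sum of admissible fields is admissible. For $c\ne0$, the layer
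\[
z\longmapsto\big(\rho_{c\epsilon}(z_1),\rho_{\epsilon^2}(z_2),\dots,\rho_{\epsilon^2}(z_w)\big)
\]
shows that $cz_1^2e_1$ is admissible. Let $\lambda$ be a linear form and $v$ a vector with $c=\lambda(v)\ne0$. There is an invertible matrix $B$ with $(Bz)_1=\lambda(z)$ and $Bv=ce_1$, and conjugation by $B$ shows that $\lambda(z)^2v$ is admissible. If $\lambda\neq0$, every vector is a sum of two vectors outside $\ker\lambda$, so this field is admissible for all $v$. By polarization, every homogeneous quadratic vector field is admissible.

Suppose that such a field $V$ has a flow $\varphi_t$ defined for all times. Then the $N$-fold iterate of $\Phi_{1/N}$ converges to $\varphi_1$. Indeed, for a compact set $K$, let $C$ be a Lipschitz constant of $V$ on the closed unit neighborhood of $\bigcup_{0\le t\le1}\varphi_t(K)$. As long as they are at most one, the errors $\delta_j=\sup_K|\Phi_{1/N}^j-\varphi_{j/N}|$ satisfy
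\[
\delta_0=0,\qquad\delta_{j+1}\le(1+C/N)\delta_j+o(1/N),
\]
uniformly in $j<N$. Hence $\max_{j\le N}\delta_j\to0$.

Write $z=(x,s)\in\RR^p\times\RR^q$, and fix $a\in\RR^p$ and $j\le q$. The field $\langle a,x\rangle s_j\,e_{p+j}$ is quadratic and has a global flow. Its time-one map $M_a$ multiplies $s_j$ by $e^{\langle a,x\rangle}$ and fixes the other coordinates. Let $\tau_c$ be the translation of $s_j$ by $c$. Then
\[
M_a\circ\tau_c\circ M_{-a}(z)=z+c\,e^{\langle a,x\rangle}e_{p+j}
\]
is a limit of networks of width $w$. Compose such maps, restrict to $s=0$, and read off the last $q$ coordinates. We obtain every map whose components are finite linear combinations of the functions $e^{\langle a,x\rangle}$. These maps are dense by the Stone--Weierstrass theorem.
\end{proof}

For continuous monotone activations, density in $C(\RR^p)$ requires width at least $p+1$; see \cite{Johnson} and \cite[Theorem E.1]{RL}. For the same activations, Chu and Weinkove \cite{CW} proved that density in $C(\RR^p,\RR^q)$ requires width at least $p+\min(p,q)$ when $p\in\{2,3,4,7,8\}$. Together with Theorem \ref{t:density}, these bounds give the following consequence, which applies to $\tanh$, $\arctan$ and the logistic function.

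\begin{cor}
Let $\sigma$ be monotone and satisfy the hypotheses of Theorem \ref{t:density}. The minimal width for density in $C(\RR^p,\RR^q)$ is exactly $p+q$ if $q=1$, and also if $p\in\{2,3,4,7,8\}$ and $q\le p$.
\end{cor}

\section{The global minima and their Hessian}

The description of the global minima given by Cooper \cite{Cooper}, and used in \cite{CP}, is informative only when interpolation is possible. Theorem \ref{t:depth} guarantees this for one fixed narrow architecture.

\begin{cor}
Let $\sigma$ be smooth and not affine, and let $x_1,\dots,x_d\in\RR^p$ be distinct, with $d\ge3$. Let $f_\theta$ be the network with $d-2$ hidden layers of two neurons, so that $\theta\in\RR^n$ with $n=2p+6d-13$. Put $L(\theta)=\sum_i(f_\theta(x_i)-y_i)^2$. Then $M=L^{-1}(0)$ is nonempty for every $y\in\RR^d$. For almost every $y$, it is a smooth submanifold of dimension $n-d$, and at each of its points the Hessian of $L$ is positive semidefinite of rank $d$.
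\end{cor}

\begin{proof}
The smooth map $\Psi(\theta)=(f_\theta(x_i))_{i\le d}$ is onto by Theorem \ref{t:depth}. By Sard's theorem almost every $y$ is a regular value, and then $M=\Psi^{-1}(y)$ is a submanifold of codimension $d$. On $M$ the Hessian equals $2D\Psi^TD\Psi$, and $D\Psi$ has rank $d$.
\end{proof}

\section{Extensions and comments}

Labels in $\RR^q$ require no change in the bounds of Theorem \ref{t:any}, since its hidden layers do not depend on the labels. For a non-affine $C^1$ activation, width $q+1$ and depth $d-2$ suffice: in the proof of Proposition \ref{p:rank}, use one network $\phi_\theta$ for each coordinate and a single common copy of $\phi_{\theta_0}$.

All our results concern exact real parameters. We give no bounds on the size of the weights and no guarantee for a training algorithm.

Two questions are left open. First, for injective activations not covered by Proposition \ref{p:rank} or Lemma \ref{l:affine}, our depth bound in width two is exponential, although it is linear in width three. We do not know whether linear depth is always possible in width two. Second, Assumption \ref{A:sep} is necessary for density in bounded width by Proposition \ref{p:nodensity}, but we do not know whether it is sufficient for continuous non-affine activations.

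\end{document}
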